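# A Phase Transition in the Sample Size Needed for Markov-Restricted Analysis of Non-Monotone Missing Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee et al. (2021) imposed $m$th-order Markov restrictions on a sensitivity analysis model for $K$ binary outcomes with non-monotone missingness. The restricted model is identified and can be fitted in time linear in $K$. In this paper, we ask how many participants it requires. Let $q$ bound the conditional probability of missing an assessment, and let all conditional probabilities be bounded away from zero. If $(2m-1)q<1$, which always holds for $m=1$, we give a linear-time estimator of the average outcome whose error is $O(n^{-1/2})$ uniformly in $K$, for any specified sensitivity parameters. If $mq\ge100$, or if $m\ge8$ and $q$ is close enough to one, then under the benchmark assumption, with a small enough positivity constant, the minimax sample size for a small fixed error is $\exp\{\Theta(qK)\}$. In this regime the Markov restrictions remove the computational curse of dimensionality but not the statistical one. Finally, under the benchmark assumption, the critical value of $q$ for estimating the transition probabilities uniformly in $K$ is asymptotic to $\lambda^*/m$, for a universal constant $\lambda^*\in[1/2,100]$.

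## 1. Introduction

Participants in a longitudinal trial often skip one assessment and return for a later one. A leading assumption for such data is the permutation model of Robins (1997). In its temporally ordered form, it allows missingness to be driven by all earlier outcomes and by whatever is recorded later. The model identifies the outcome distribution without restricting the observed data (see also Sadinle and Reiter, 2018). For finite alphabets it is, up to the ordering of the variables, the only directed acyclic graph (DAG) model that does so (Saki and Faghihi, 2026). Scharfstein et al. (2022) built a sensitivity analysis around it, but with $K$ assessments their method needs a table of $3^K$ probabilities.

Lee et al. (2021) removed this obstacle by letting every dependence reach at most $m$ assessments. For fixed $m$, their model has $O(K)$ parameters, and these are identified from the distributions of short windows of the observed data. It is natural to expect that the curse of dimensionality (Robins and Ritov, 1997) has then been lifted. However, the identifying formula is a recursion, in which the quantities recovered at one assessment are inputs at the next. Sampling errors could die out along this recursion, or they could compound. Similar recursions are used in general missing data DAGs (Bhattacharya et al., 2019; Guo and Nabi, 2026), and Díaz (2026) uses finite memory to avoid conditioning on rare complete histories. To our knowledge, no bound has been available on how the error in the restricted model depends on $K$.

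In this paper, we show that both behaviors occur. Let $q$ be an upper bound on the conditional probability of missing an assessment. Under a uniform positivity condition, we prove three results.

1. If $(2m-1)q<1$, the sample size needed to estimate the average outcome does not grow with $K$, whatever sensitivity parameters are specified (Theorem 1). This covers first-order models at every rate of missingness.
2. If $mq\ge100$, or if $m\ge8$ and $q$ is close enough to one, the sample size needed for a small fixed error is $\exp\{\Theta(qK)\}$ (Theorem 2). The lower bound applies to every estimator. It is proved under the benchmark assumption, with a small absolute positivity constant.
3. Under the benchmark assumption, the boundary of the region in which the transition probabilities can be estimated uniformly in $K$ is $q\sim\lambda^*/m$ as $m\to\infty$, for a universal constant $\lambda^*$ (Theorem 3).

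The second result is the main one. It holds although the model is identified, its graph has bounded degree, and every short pattern of observations has probability bounded away from zero.

Our upper bound tracks the oscillation of log-likelihood ratios, as in the theory of filter stability (Atar and Zeitouni, 1997), and its condition resembles that of Dobrushin (1968). The lower bound uses Le Cam's two-point method (Tsybakov, 2009). Its construction draws on three classical devices: the splitting of posterior distributions (Aumann and Maschler, 1995), a bent Boolean function (Rothaus, 1976), and the encoding of a bit as a parity. The last is familiar from proofs of non-identification (Shpitser and Pearl, 2006; Saki and Faghihi, 2026).

Sections 2 and 3 give the notation and the model. Section 4 presents the estimator, Section 5 the lower bound, and Section 6 the critical missingness probability. Section 7 discusses what remains open. All proofs are in the Appendix.

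## 2. Notation

For $k=1,\ldots,K$, let $Y_k\in\{0,1\}$ be the outcome at assessment $k$, and let $R_k$ indicate that it is recorded. The observation is $O_k=Y_k$ if $R_k=1$ and $O_k={?}$ otherwise. We write $z_{i:j}=(z_i,\ldots,z_j)$, dropping indices outside $\{1,\ldots,K\}$. The data are $n$ independent copies of $O_{1:K}$. The main target is
$$\psi=\frac1K\sum_{k=1}^K E[Y_k],$$
which is the target of Lee et al. (2021) divided by $K$.

We write $\|Z\|=(E[Z^2])^{1/2}$, TV for total variation distance, and KL for Kullback–Leibler divergence. A *sign* is a random variable with values $\pm1$. It is *fair* if it has mean zero.

## 3. Markov-Restricted Model with Uniform Positivity

The model of Lee et al. (2021) is
$$f(Y_k\mid Y_{1:k-1})=f_k(Y_k\mid Y_{k-m:k-1}),\tag{1}$$
$$P(R_k=0\mid Y_{1:K},O_{k+1:K})=g_k,\qquad \operatorname{logit}g_k=h_k(Y_{k-m:k-1},O_{k+1:k+m})+\alpha_kY_k.\tag{2}$$
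The functions $f_k$ and $h_k$ are unknown. The sensitivity parameters $\alpha=(\alpha_1,\ldots,\alpha_K)$ are specified by the analyst, and $\alpha=0$ is the *benchmark assumption*.

For $q\in(0,1)$ and $\varepsilon\in(0,1/2]$, let $\mathcal M=\mathcal M(K,m,q,\varepsilon,\alpha)$ be the set of laws that satisfy (1), (2) and
$$f_k\ge\varepsilon,\qquad \varepsilon q\le g_k\le q\tag{3}$$
for all $k$ and all values of the arguments. Under (3), every pattern of at most $2m+1$ consecutive observations has probability at least
$$p_0=\{\varepsilon\min(\varepsilon q,1-q)\}^{2m+1}.$$
Thus the positivity condition of Lee et al. holds uniformly in $K$, and $\psi$ is identified on $\mathcal M$.

Let $n^*(K,\xi)$ be the least $n$ for which some estimator satisfies $E|\hat\psi-\psi|\le\xi$ under every law in $\mathcal M$. Throughout, $C$ denotes a constant that depends only on $(m,q,\varepsilon)$ and may change from line to line.

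## 4. Estimation

We first write the identifying recursion along a single sequence $y_{1:K}$ of outcome values, which we suppress in the notation. Define
$$J_k(o_{k:k+m})=P(O_{k:k+m}=o_{k:k+m}\mid Y_{1:k-1}=y_{1:k-1}).$$
Let $\tau_l$ be the conditional distribution of $O_l$ given $O_{l-2m:l-1}$, with $\tau_l\equiv1$ for $l>K$. Writing $o'=o_{k+1:k+m}$, put
$$x_k(y_k,o')=\alpha_ky_k+\log\frac{J_k(?,o')}{J_k(0,o')+e^{\alpha_k}J_k(1,o')},\qquad w_k=1+e^{x_k}.\tag{4}$$
The following is a pathwise form of the identification result of Lee et al. (2021).

**Lemma 1.** *Under any law in $\mathcal M$, we have $J_1=\prod_{l=1}^{m+1}\tau_l$, $\operatorname{logit}g_k=x_k$, and*
$$f_k(y_k\mid y_{k-m:k-1})=\sum_{o'}J_k(y_k,o')\,w_k(y_k,o'),\tag{5}$$
$$J_{k+1}(o',o_{k+m+1})\propto J_k(y_k,o')\,w_k(y_k,o')\,\tau_{k+m+1}(o_{k+m+1}\mid y_{k-m+1:k},o').\tag{6}$$

Our estimator has three steps.

- Estimate each $\tau_l$ by empirical conditional frequencies, after adding one to every cell count.
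- Compute $\hat J_k$ and $\hat x_k$ from (4) and (6), using the truncated weight $\hat w_k=1+\exp\{\min(\hat x_k,\operatorname{logit}q)\}$.
- For each history $s$, evaluate (5) along $y_{1:k-1}=(0,\ldots,0,s)$ and normalize over $y_k$. This gives $\hat f_k(\cdot\mid s)$.

Let $\hat f=\prod_k\hat f_k$, and let $\hat E[Y_k]$ and $\hat\psi$ be the corresponding means. Each sequence $(0,\ldots,0,s)$ extends a shorter sequence of the same form. Once the window counts are tabulated, the calculation therefore takes $O(6^mK)$ arithmetic operations.

To analyze it, put $u_k=\log(\hat w_k/w_k)$. For a fixed $y_{1:k}$, take the shortest interval that contains $0$ and all values of $u_k$ as $o'$ varies. Let $a_k$ be the largest length of this interval over $y_{1:k}$, with $a_k=0$ for $k\le0$. Also put
$$\eta_k=\sum_{l=k}^{k+m}\max\left|\log\frac{\hat\tau_l}{\tau_l}\right|,\qquad D_k=\max\left|\log\frac{\hat f_k}{f_k}\right|,$$
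where the maxima are over all arguments.

**Lemma 2.** *Under any law in $\mathcal M$ and for every sample,*
$$a_k\le q\Big(a_{k-m}+2\sum_{j=k-m+1}^{k-1}a_j+4\eta_k\Big),\qquad D_k\le2\Big(\eta_k+\sum_{j=k-m}^{k}a_j\Big).$$

The coefficients of the earlier errors in the first inequality sum to $(2m-1)q$. The next lemma passes from transition probabilities to means.

**Lemma 3.** *Suppose that $f_j\ge\varepsilon$ for all $j$. Let $\hat f_j$ be any $m$th-order transition probabilities, and put $d_j=\max_s|\hat f_j(1\mid s)-f_j(1\mid s)|$. Then*
$$|\hat E[Y_k]-E[Y_k]|\le\sum_{j\le k}(1-\varepsilon^m)^{\lfloor(k-j)/m\rfloor}d_j.$$

**Theorem 1.** *Let $\Gamma=1$ if $(2m-1)q<1$, and $\Gamma=(1+2q)^K$ otherwise. For all $K$, $n$, $\alpha$ and $k$, and every law in $\mathcal M$,*
$$\|D_k\|+\big\|\hat E[Y_k]-E[Y_k]\big\|+\|\hat\psi-\psi\|\le\frac{C\,\Gamma}{\sqrt n},\qquad E[\mathrm{KL}(f\,\|\,\hat f)]\le\frac{C\,\Gamma^2K}{n}.$$
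*In particular, if $(2m-1)q<1$, then $n^*(K,\xi)\le C\xi^{-2}$ for every $K$ and every $\xi\in(0,1)$.*

## 5. Lower Bound

We now show that exponential growth of $\Gamma$ cannot in general be avoided by any estimator. In this section outcomes are coded as signs, although $\psi$ still refers to the $0/1$ coding. Put $\varepsilon_0=1/20000$.

We construct two laws $P_\theta$, $\theta=\pm1$, by choosing the missingness probabilities backward in time. At every assessment except the first, the distribution of $O_k$ given $O_{k+1:K}$ will be exactly the same under both laws. What differs is the conditional mean of a single sign. Seven assessments suffice to multiply a bound on this difference by $0.9$. A difference of constant size late in the study thus leaves only an exponentially small trace, at the first assessment.

**Lemma 4.** *There is an absolute constant $\delta_*\in(0,0.1]$ with the following property. Let $T\ge2$, $t_1=1/2$, $t_2,\ldots,t_T\in(0,1/2]$ and $\delta_1,\ldots,\delta_T\in(0,\delta_*]$, and suppose that*
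$$\delta_{b-1}\ge0.45\,\delta_b/t_b\qquad(b=2,\ldots,T).\tag{7}$$
*Then there are laws $P_+$ and $P_-$ on $7T$ assessments that satisfy (1) and (2) with $m=8$ and $\alpha=0$, such that the following hold. Here $S_b$ is the outcome at assessment $7b-6$.*

*(a) Every $f_k$ is at least $\varepsilon_0$. At $S_b$ we have $g_k\in[t_b/2,3t_b/2]$, and elsewhere $g_k\in[\varepsilon_0,1-\varepsilon_0]$.*

*(b) The two laws of $O_{2:7T}$ are equal, and the two laws of $O_{1:7T}$ are within TV distance $\delta_1$.*

*(c) For $b<T$, $\theta E_\theta[S_b]\ge\delta_{b+1}/1000$. All other outcomes have mean zero.*

Some assessments in this construction are missed with high probability. The next lemma trades a high rate of missingness for a longer memory. It spreads one outcome over a block of assessments, so that missing any one of them hides the outcome completely.

**Lemma 5.** *Consider a law that satisfies (1) and (2) with order $m_0$, $\alpha=0$ and all $f_k\ge\varepsilon_1$. Let $N\ge1$ and $r\in(0,1)$. Choose any set of assessments at which $\varepsilon_2\le g_k\le1-(1-r)^N$. Replace each of them by a block of $N$ assessments, using independent randomness, as follows.*

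- *The outcomes in the block are uniform over the sign vectors with product $Y_k$.*
- *If $R_k=1$, all are recorded. If $R_k=0$, they are missed independently with probability $r$, conditional on at least one being missed.*

*The new law satisfies (1) and (2) with order $(m_0+1)N-1$, $\alpha=0$ and transition probabilities at least $\varepsilon_1$. Its missingness probabilities within the blocks lie in $[\varepsilon_2(1-r)^{N-1}r,\ r]$, and the others are unchanged. The new observed data can be generated from the old observed data by a randomization that does not depend on the law.*

Together, these lemmas give the main result.

**Theorem 2.** *Let $\alpha=0$ and $\varepsilon\le10^{-9}$. Suppose that $m\ge9N-1$, where $N=\lceil\log\varepsilon_0/\log(1-q)\rceil$. This holds if $mq\ge100$, and also if $m\ge8$ and $q\ge1-\varepsilon_0$.*

*There are $\xi_0>0$ and $K_0$, depending only on $q$, such that for every $K\ge K_0$ the class $\mathcal M$ contains two laws with*
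$$\psi_+-\psi_-\ge4\xi_0,\qquad \mathrm{TV}\{P_+(O_{1:K}),P_-(O_{1:K})\}\le e^{-qK/1500}.$$
*Consequently, for $0<\xi<\xi_0$ and $K\ge K_0$,*
$$\tfrac12e^{qK/1500}\le n^*(K,\xi)\le C\xi^{-2}e^{4qK}.$$

For comparison, suppose that assessments are missed independently with probability $q\le1/2$. Then $(1-q)^{-K}=\exp\{\Theta(qK)\}$ participants are needed on average to see one complete record. In the regime of Theorem 2, the Markov restrictions improve on this by at most a constant factor in the exponent.

The theorem also limits interval estimation. Let $n\le\frac12e^{qK/1500}$, so that the two sample distributions are within TV distance $1/2$. An interval with 95% coverage throughout $\mathcal M$ then contains both $\psi_+$ and $\psi_-$ with $P_+$-probability at least $0.4$. On that event its length is at least $4\xi_0$.

## 6. Critical Missingness Probability

Theorems 1 and 2 place the transition at $q$ of order $1/m$. We now show that its location has a limiting constant. Take $\alpha=0$, and call $(m,q)$ *stable* if, for every $\varepsilon\in(0,1/2]$,
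$$\lim_{n\to\infty}\ \sup_K\ \inf_{\hat f}\ \sup_{\mathcal M}\ \max_{k,s}\ E|\hat f_k(1\mid s)-f_k(1\mid s)|=0,$$
where the infimum is over all estimators. Let $q_m$ be the supremum of the $q$ for which $(m,q)$ is stable.

**Theorem 3.** *The pair $(m,q)$ is stable for $q<q_m$ and is not stable for $q>q_m$. We have $q_1=1$, $q_m<1$ for $m\ge8$, and*
$$\frac1{2m-1}\le q_m\le\frac{100}m.$$
*Moreover, $mq_m$ converges as $m\to\infty$ to*
$$\lambda^*=\inf_{m\ge1}\ (m+1)\log\frac1{1-q_m}\ \in\ [1/2,100].$$

## 7. Discussion

In this paper, we studied the statistical cost of the Markov-restricted model. Its computational cost is linear in $K$ for every fixed order. Its worst-case sample size is bounded in one regime and exponential in another, and the two regimes are separated by the size of $mq$. The order $m$ therefore matters for a reason that a count of parameters does not reveal.

The results support first-order models, such as the one that Lee et al. (2021) used for their trial. Theorem 1 concerns the estimator of Section 4, however, and we have not analyzed their one-step estimator. Note also that $q$ bounds conditional probabilities. It can be much larger than the overall fraction of missed assessments.

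The lower bound is a worst-case statement. Its laws are artificial, and we have not optimized its constants. We have not determined $\lambda^*$, whether $q_m<1$ for $2\le m\le7$, or whether the sample size is exponential for every $q>q_m$. We have also not proved a lower bound for $\alpha\ne0$.

## Appendix

### Proof of Lemma 1

The formula for $J_1$ is the chain rule. Let
$$G(y_k,o')=P(Y_k=y_k,\,O_{k+1:k+m}=o'\mid Y_{1:k-1}=y_{1:k-1}).$$
By (2), $J_k(y_k,o')=G(y_k,o')(1-g_k)$ and
$$J_k(?,o')=\sum_{y_k}G(y_k,o')\,g_k=e^{h_k}\sum_{y_k}e^{\alpha_ky_k}J_k(y_k,o').$$
Hence $\operatorname{logit}g_k=x_k$ and $G=J_kw_k$. Summing over $o'$ gives (5).

For (6), it remains to show that the distribution of $O_{k+m+1}$ given $(Y_{1:k},O_{k+1:k+m})$ is $\tau_{k+m+1}(\cdot\mid Y_{k-m+1:k},O_{k+1:k+m})$. By (2), the law of $O_{k+1:K}$ given $Y_{1:K}$ involves only $Y_{k-m+1:K}$. By (1), $O_{k+1:K}$ is therefore independent of $Y_{1:k-m}$ given $Y_{k-m+1:k}$. So the distribution in question does not depend on $Y_{1:k-m}$.

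Next, given $(Y_{1:K},O_{k+1:K})$, the probability that $R_{k-m+1:k}$ are all one is a function of $(Y_{1:k},O_{k+1:k+m})$. Conditioning further on this event therefore leaves the distribution unchanged. On this event $O_{k-m+1:k}=Y_{k-m+1:k}$, and averaging over $Y_{1:k-m}$ gives $\tau_{k+m+1}$. ∎

### Proof of Lemma 2

Fix $y_{1:k}$ and put $\Delta=\log(\hat J_k/J_k)$. Iterating (6) gives
$$\Delta(o_{k:k+m})=\text{constant}+\sum_{j=k-m}^{k-1}u_j(y_{j:k-1},o_{k:j+m})+\zeta(o_{k:k+m}),\qquad|\zeta|\le\eta_k,\tag{8}$$
with $u_j=0$ for $j\le0$. Here $\zeta$ collects the errors in $\hat\tau_k,\ldots,\hat\tau_{k+m}$. The terms $u_j$ with $j<k-m$, and the errors in $\hat\tau_l$ with $l<k$, involve only $y_{1:k-1}$. They are part of the constant.

By (4),
$$\hat x_k-x_k=\Delta(?,o')-\log\{p\,e^{\Delta(0,o')}+(1-p)e^{\Delta(1,o')}\}$$
for some $p=p(o')\in(0,1)$. Thus $\hat x_k-x_k$ lies between the two numbers $\Delta(?,o')-\Delta(i,o')$, $i=0,1$.

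The term $j=k-m$ in (8) is a function $v(o_k)$ of $o_k$ alone. The three numbers $v(?)-v(o)$, $o\in\{0,1,?\}$, include zero and lie in an interval of length at most $a_{k-m}$. The remaining terms contribute to $\Delta(?,o')-\Delta(i,o')$ at most $\sum_{j=k-m+1}^{k-1}a_j+2\eta_k$ in absolute value. So, for all $o'$, $\hat x_k-x_k$ lies in one interval that contains zero and has length at most
$$a_{k-m}+2\sum_{j=k-m+1}^{k-1}a_j+4\eta_k.$$

The map $x\mapsto\log[1+\exp\{\min(x,\operatorname{logit}q)\}]$ is nondecreasing and $q$-Lipschitz. It sends $\hat x_k$ to $\log\hat w_k$. It sends $x_k$ to $\log w_k$, because $g_k\le q$. Hence $u_k$ is $\hat x_k-x_k$ multiplied by a number in $[0,q]$. This proves the first inequality.

By (8), $\log\{\hat J_k\hat w_k/(J_kw_k)\}$ is within $\eta_k+\sum_{j=k-m}^ka_j$ of a constant that does not depend on $(y_k,o')$. Summing over $o'$ preserves this bound, and normalizing over $y_k$ at most doubles it. This proves the second inequality. ∎

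### Proof of Lemma 3

Let $Q_j$ be the chain that uses $\hat f_1,\ldots,\hat f_j$ and then $f_{j+1},\ldots,f_k$. The laws of $Y_{j-m+1:j}$ under $Q_j$ and $Q_{j-1}$ are within TV distance $d_j$. From then on the two chains have the same transitions. Any $m$ of these transitions lead to the all-zero state with probability at least $\varepsilon^m$, from every starting state. They therefore contract TV distance by the factor $1-\varepsilon^m$. Summing over $j=1,\ldots,k$ gives the result. ∎

### Proof of Theorem 1

Let $X$ be binomial with parameters $n$ and $p\ge p_0$, and let $j\in\{1,3\}$. On the event $X\ge np/2$,
$$\left|\log\frac{X+j}{np}\right|\le\frac{2|X+j-np|}{np}.$$
The complementary event has probability at most $e^{-np_0/8}$, and on it the left side is at most $C\log(2n)$. Hence $\|\log\{(X+j)/(np)\}\|\le Cn^{-1/2}$. Each value of $\log(\hat\tau_l/\tau_l)$ is a difference of two such terms, and there are at most $3^{2m+1}$ values. So $\|\eta_k\|\le\eta:=Cn^{-1/2}$ for all $k$.

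If $(2m-1)q<1$, then Lemma 2, Minkowski's inequality and induction give
$$\|a_k\|\le\frac{4q\eta}{1-(2m-1)q}.$$
In general, put $\Sigma_k=2\eta+\sum_{j\le k}\|a_j\|$. Lemma 2 gives $\|a_k\|\le2q\Sigma_{k-1}$, so $\Sigma_k\le2\eta(1+2q)^k$.

In both cases $\|D_k\|\le C\Gamma n^{-1/2}$. Since $d_k\le D_k$, Lemma 3 gives the bounds for the means and for $\psi$.

Finally, fix the sample and a history $s$, and let $\ell=\log(\hat f_k/f_k)$. Under $f_k(\cdot\mid s)$, Hoeffding's lemma gives $0=\log E[e^\ell]\le E[\ell]+D_k^2/2$. The chain rule then gives $\mathrm{KL}(f\,\|\,\hat f)\le\sum_kD_k^2/2$. ∎

### Proof of Lemma 4

Set $\rho=4/5$, $\beta=24/25$, $\kappa=1/40$ and $\gamma_b=\delta_b/250$. All constants implied by $O(\cdot)$ below are absolute. Define the bent function
$$\phi(x,x')=\begin{cases}1,&x=1,\\ x',&x=-1.\end{cases}$$

**The outcomes.** Period $b$ consists of seven assessments, whose outcomes in temporal order are
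$$S_b,\ X_{b1},\ X_{b2},\ X_{b3},\ X_{b4},\ V_{b1},\ V_{b2}.$$
Put $B_b=S_b\,\phi(X_{b1},X_{b2})\,\phi(X_{b3},X_{b4})$.

We generate the outcomes backward, starting from a fair sign $B_T$. In period $b$, draw the $X$'s and $V$'s as new independent fair signs. Together with $B_b$, they determine $S_b$. If $b>1$, draw $B_{b-1}$ with conditional mean $\rho S_b+\theta\gamma_b$. The resulting probability mass function is
$$2^{-7T}\prod_{b=2}^T\{1+(\rho S_b+\theta\gamma_b)B_{b-1}\}.\tag{9}$$

Each factor involves at most eight consecutive outcomes, so (1) holds with order 7. Each factor lies in $[0.1,2]$, and each outcome appears in at most two factors. Given all the others, an outcome therefore takes either value with probability at least $1/401$. Hence $f_k\ge\varepsilon_0$.

The function $\phi$ has mean $1/2$ at independent fair signs. Therefore
$$E_\theta[S_b]=E_\theta[B_b]/4,\qquad E_\theta[B_{b-1}]=\rho E_\theta[S_b]+\theta\gamma_b,\qquad E_\theta[B_T]=0.$$
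Backward induction gives (c).

**The induction.** We now treat the assessments from last to first, specifying for each the probability that it is recorded. At each stage we single out a *carried sign*. In period $b$ it is:

- $B_b$, before and after the $V$'s are treated;
- $S_b\phi(X_{b1},X_{b2})$, after $X_{b4}$ and $X_{b3}$ are treated;
- $S_b$, after $X_{b2}$ and $X_{b1}$ are treated;
- $B_{b-1}$, after $S_b$ is treated.

By (9), the treated and untreated outcomes are conditionally independent given the carried sign. The recording probabilities of the treated assessments will depend on the untreated outcomes only through the carried sign. So the untreated outcomes are also independent of the observations generated so far, given that sign. It is therefore enough to track its conditional mean. All probabilities and means below are conditional on the observations already generated.

The induction hypothesis on entering period $b$ is that $B_b$ has mean $c+\theta d$, where $(c,d)$ is a function of the observations in period $b+1$ alone, does not depend on $\theta$, and satisfies
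$$|c|/\beta+|d|/\delta_b\le0.99.\tag{10}$$
For $b=T$ this holds with $c=d=0$. Write $\delta=\delta_b$, $\gamma=\gamma_b$ and $t=t_b$. Call the carried sign *neutral* if its mean is the same under both laws. Call it *mirrored with bias $e$* if its mean is $\theta e$.

**Step 1: the assessments $V_{b2}$ and $V_{b1}$.** This step removes the dependence of the carried sign on later periods. Let $Z$ be the pair of response indicators at these assessments. Label its four values $z$ by the four numbers
$$\nu_\theta(z)=\beta,\ -\beta,\ \theta\delta,\ -\theta\delta.$$
Give these values the weights $(c/\beta)_+$, $(-c/\beta)_+$, $(d/\delta)_+$ and $(-d/\delta)_+$. Then add the same amount to each weight so that they sum to one. By (10), the resulting weights satisfy $\omega_z\ge1/400$. They do not depend on $\theta$, and $\sum_z\omega_z\nu_\theta(z)=c+\theta d$. We may therefore set
$$P_\theta(Z=z\mid\text{outcomes})=\omega_z\,\frac{1+\nu_\theta(z)B_b}{1+(c+\theta d)B_b}.$$

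Each of these probabilities is at least $(1/400)(1/25)/2=\varepsilon_0$. We generate the later indicator first and then the earlier one. Both conditional recording probabilities lie in $[\varepsilon_0,1-\varepsilon_0]$.

Averaging over $B_b$ gives $P_\theta(Z=z)=\omega_z$. Given $Z=z$, the mean of $B_b$ is $\nu_\theta(z)$. Recorded values of the $V$'s are independent fair signs and carry no information. Thus the new observations have the same distribution under both laws. The sign $B_b$ is now either neutral or mirrored with bias $\pm\delta$, and its mean is determined by $Z$.

**Step 2: the assessments $X_{b4},\ldots,X_{b1}$.** This step shrinks the bias. We apply the following rule first to $(X,X')=(X_{b3},X_{b4})$ and then to $(X,X')=(X_{b1},X_{b2})$. Let $W$ be the current carried sign, and let $W'=W\phi(X,X')$ be the next one. The sign $W'$ is a function of outcomes that precede $X$. The signs $X$ and $X'$ are fair and independent of each other and of $W$.

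If $W$ is neutral, record each of $X'$ and $X$ with probability $\kappa$. The joint law of $(W',X,X')$ does not depend on $\theta$. So the new observations have the same distribution under both laws, and $W'$ is neutral.

Suppose that $W$ is mirrored with bias $e$, where $|e|\le0.1$. Put $A=\theta W'$. Under both laws, $(A,X,X')$ has mass function $\{1+eA\phi(X,X')\}/8$.

Record $X'$ with probability $\kappa/(1+eA)$ if $X=1$, and with probability $\kappa$ if $X=-1$. The joint masses of $A$, $X$ and the new observation are as follows.

| Observation | $X=1$ | $X=-1$ |
|---|---|---|
| $x'=\pm1$ | $\kappa/8$ | $\kappa(1+eAx')/8$ |
| $?$ | $(1-\kappa+eA)/4$ | $(1-\kappa)/4$ |

Given this observation, $(A,X)$ therefore has mass function $\{1+e'A\,I(X=\sigma)\}/4$. Here $(e',\sigma)=(ex',-1)$ if $x'$ was recorded, and $(e',\sigma)=(e/(1-\kappa),1)$ otherwise.

Now record $X$ with probability $\kappa/(1+e'A/2)$. Since $1/(1+e'A/2)$ is proportional to $1-e'A/2$, the conditional law of $A$ is as follows.

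| Observation | Mass of $A$, up to a constant | Mean of $A$ |
|---|---|---|
| $\sigma$ | $(1+e'A)(1-e'A/2)$ | $e'/(2-e'^2)$ |
| $-\sigma$ | $1-e'A/2$ | $-e'/2$ |
| $?$ | $1-\kappa+e'A/2$ | $e'/(2-2\kappa)$ |

None of these distributions involves $\theta$. So the new observations have the same distribution under both laws, and $W'=\theta A$ is mirrored. Because $e'^2\le2\kappa$, its bias is at most $|e|/\{2(1-\kappa)^2\}<0.526|e|$ in absolute value. All recording probabilities in this step lie in $[\kappa/2,2\kappa]$.

After both applications, $S_b$ is either neutral or mirrored with bias $e$ satisfying $|e|\le0.28\delta$. Its type and mean are determined by the six observations generated so far in period $b$.

**Step 3: the assessment $S_b$, for $b>1$.** This step passes the discrepancy to the preceding period. Write $S=S_b$ and $B=B_{b-1}$. Recall that $E_\theta[B\mid S]=\rho S+\theta\gamma$. By (7), $\delta_{b-1}\ge0.9\delta$.

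If $S$ is neutral with mean $\mu$, record it with probability $1-t$. The observation has the same distribution under both laws. The mean of $B$ becomes $\rho s+\theta\gamma$ if $s$ is recorded, and $\rho\mu+\theta\gamma$ otherwise. So $|c|\le\rho$ and $d=\gamma$. Since $\rho/\beta=5/6$, (10) holds for period $b-1$.

If $S$ is mirrored with bias $e$, record it with probability
$$(1-t)\,\frac{1+e\gamma/\rho-\theta eB/\rho}{1-e^2}.\tag{11}$$
This equals $1-t+O(\delta)$, and (7) gives $\delta\le t\delta_*/0.45$. For $\delta_*$ small enough, the missingness probability therefore lies in $[t/2,3t/2]$.

Given $S=s$, the numerator of the fraction in (11) has mean $1-\theta es$. Hence the value $s$ is recorded with probability
$$\frac{1+\theta es}{2}\,(1-t)\,\frac{1-\theta es}{1-e^2}=\frac{1-t}2$$
under both laws. It remains to check (10).

Suppose that $s$ is recorded, and put $r=\rho s+\theta\gamma$. By Bayes' rule, the mean of $B$ is
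$$\frac{r(1+e\gamma/\rho)-\theta e/\rho}{1-\theta es}
=r-\frac{\theta e(1-r^2)}{\rho(1-\theta es)}
=\rho s+\theta(\gamma-0.45e)+O(\delta^2),\tag{12}$$
where we used $(1-\rho^2)/\rho=0.45$. Since $\gamma+0.45|e|\le0.13\delta$,
$$\frac{|c|}\beta+\frac{|d|}{\delta_{b-1}}\le\frac56+\frac{0.13}{0.9}+O(\delta)\le0.978+O(\delta).$$
This is at most $0.99$ for $\delta_*$ small enough.

Suppose instead that $S$ is missed. The joint law of $\theta B$, $\theta S$ and the response indicator does not depend on $\theta$, so $c=0$. Before this observation, $B$ had mean $\theta(\rho e+\gamma)$. Subtracting the contributions (12) of the two recorded values gives
$$td=t\gamma+\{\rho+0.45(1-t)\}e+O(\delta^2).$$
Thus $t|d|\le0.352\delta+O(\delta^2)\le0.36\delta$ for $\delta_*$ small enough. By (7), $|d|/\delta_{b-1}\le0.8$.

In every case, $(c,d)$ is a function of the observations in period $b$ and satisfies (10) for period $b-1$. This completes the induction.

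**Conclusion.** Record $S_1$ with probability $1/2$. For every $k\ge2$, the distribution of $O_k$ given the later observations is the same under both laws. For $k=1$, the two conditional distributions are equal in the neutral case. In the mirrored case they are at TV distance $|e|/2\le\delta_1$. This proves (b). The bounds in (a) were verified along the way.

Each recording probability depends only on outcomes among the previous seven and on later observations. The longest forward reach is at $V_{b1}$, which uses the observation at $V_{b2}$ and the seven observations of period $b+1$. Hence (2) holds with $m=8$ and $\alpha=0$. ∎

### Proof of Lemma 5

The first $N-1$ outcomes in a block are fair signs, independent of the past. The last has conditional probabilities given by $f_k$, evaluated at products over blocks. These involve at most $N-1+m_0N$ preceding outcomes. This gives (1) and the bound on the transition probabilities.

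Condition on all new outcomes and on the new observations after block $k$. The added randomness is independent of the original variables, so $R_k=0$ still has probability $g_k$. Put
$$\lambda=\frac{g_k}{1-(1-r)^N}\in[\varepsilon_2,1].$$
The missingness pattern in the block is a mixture. With probability $\lambda$, its assessments are missed independently with probability $r$. Otherwise none is missed.

Consider an assessment that is followed by $j$ others in its block. If one of those is missed, its conditional missingness probability is $r$. If none is missed, this probability is
$$\frac{\lambda(1-r)^j}{1-\lambda+\lambda(1-r)^j}\;r\ \in\ [\varepsilon_2(1-r)^{N-1}r,\ r].$$
Each original outcome is a function of the outcomes in its block, and each original observation is a function of the observations in its block. Since $\alpha=0$, $g_k$ does not involve the outcomes of block $k$. So (2) holds with $\alpha=0$ and order $(m_0+1)N-1$. The same reasoning covers the assessments that were not replaced, viewed as blocks of length one.

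Finally, we generate the new observations from the old ones. If $O_k=y$, draw a uniform sign vector with product $y$. If $O_k={?}$, draw the missingness pattern and fill the recorded positions with independent fair signs. This is valid because any proper subset of the block is uniform, whatever the value of $Y_k$. ∎

### Proof of Theorem 2

By the definition of $N$, we have $(1-q)^N\le\varepsilon_0<(1-q)^{N-1}$. Also $N\le1+\log(20000)/q\le11/q$, and $N=1$ if $q\ge1-\varepsilon_0$. This gives the two sufficient conditions in the statement.

Let $T=2\lfloor K/(14N)\rfloor$ and $L=\lceil\log q/\log0.9\rceil$, so that $0.9^L\le q<0.9^{L-1}$. Call $b$ *marked* if $T/2<b\le T$ and $L$ divides $b$. Set $t_b=q/2$ for marked $b$, and $t_b=1/2$ otherwise. Set
$$\delta_b=\delta_*\,0.9^{\,L-1-(b\bmod L)}\quad(b\ge T/2),\qquad\delta_b=0.9\,\delta_{b+1}\quad(b<T/2).$$
For unmarked $b$, we have $\delta_{b-1}=0.9\delta_b$. For marked $b$, we have $\delta_{b-1}=\delta_*\ge0.9\delta_b/q$. So (7) holds. Moreover, $\delta_b\ge q\delta_*$ for all $b\ge T/2$.

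Take the two laws of Lemma 4. Apply Lemma 5, with $r=q$ and $\varepsilon_1=\varepsilon_2=\varepsilon_0$, to every assessment except the marked $S_b$. The resulting laws have order $9N-1\le m$ and at most $7NT\le K$ assessments. Their missingness probabilities lie in $[\varepsilon_0^2q,q]$ within blocks, and in $[q/4,3q/4]$ at the marked $S_b$. Extend both laws to $K$ assessments by appending independent fair outcomes, each missed independently with probability $q$. Since $\varepsilon\le\varepsilon_0^2$, both laws belong to $\mathcal M$.

A common randomization cannot increase TV distance. The distance between the observed data laws is therefore at most
$$\delta_1\le\delta_*\,0.9^{T/2-1}\le0.9^{K/(14N)}\le e^{-qK/1500}.$$

Every outcome in a block of length at least two is a fair sign. By Lemma 4(c), no outcome has a smaller mean under $P_+$ than under $P_-$. There are at least $T/(2L)-2$ marked indices $b<T$. In the $0/1$ coding, each contributes at least $q\delta_*/1000$ to the difference of the summed means. Hence
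$$\psi_+-\psi_-\ge\frac{q\delta_*}{1000K}\Big(\frac T{2L}-2\Big)\ \longrightarrow\ \frac{q\delta_*}{14000NL}\qquad(K\to\infty).$$
Take $4\xi_0$ to be half of this limit, and take $K_0$ large enough.

If $n\le\frac12e^{qK/1500}$, the two sample distributions are within TV distance $1/2$. For any estimator,
$$E_+|\hat\psi-\psi_+|+E_-|\hat\psi-\psi_-|\ge(\psi_+-\psi_-)(1-\tfrac12)\ge2\xi_0.$$
One of the two risks is therefore at least $\xi_0$. This gives the lower bound on $n^*$. The upper bound follows from Theorem 1 and $(1+2q)^{2K}\le e^{4qK}$. ∎

### Proof of Theorem 3

If $q'<q$, then $\mathcal M(K,m,q',\varepsilon,0)\subset\mathcal M(K,m,q,\varepsilon q'/q,0)$. So stability at $q$ implies stability at $q'$. This proves the first assertion.

Theorem 1 gives $q_m\ge1/(2m-1)$, and in particular $q_1=1$. By Lemma 3, stability implies that $n^*(K,\xi)$ is bounded in $K$ for every $\xi>0$ and every $\varepsilon$. Theorem 2 therefore gives $q_m\le100/m$, and $q_m\le1-\varepsilon_0$ for $m\ge8$.

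For the limit, we argue as in Fekete's subadditivity lemma. Put $H_m=-\log(1-q_m)\in(0,\infty]$. Fix $M\ge m$ and let $N=\lfloor(M+1)/(m+1)\rfloor$. Suppose that $(M,r)$ is stable, and put $q=1-(1-r)^N$. We claim that $(m,q)$ is stable.

Apply Lemma 5 to every assessment of a law in $\mathcal M(K,m,q,\varepsilon,0)$. The new law belongs to $\mathcal M(NK,M,r,\varepsilon q(1-q),0)$, and a sample from it can be generated from the original sample. Each original probability $f_k(1\mid s)$ is a transition probability of the new law. It is the one for the last outcome of block $k$, at any history in which the other signs of that block are $+1$ and the preceding $m$ blocks have products $s$.

Estimators for the new class thus give randomized estimators for the original class, with no larger risk. Averaging over the randomization does not increase the risk. This proves the claim.

The claim says that $H_m\ge NH_M$, and hence
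$$(M+1)H_M\le\frac{M+1}{\lfloor(M+1)/(m+1)\rfloor}\,H_m.$$
Letting $M\to\infty$ gives $\limsup_M(M+1)H_M\le(m+1)H_m$ for every $m$. So $(m+1)H_m$ converges to its infimum $\lambda^*$. Since $q_m\to0$, the sequence $mq_m$ has the same limit. The bounds on $q_m$ give $1/2\le\lambda^*\le100$. ∎
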